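# Q-Learning Is a Policy Gradient Method, or It Can Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulman, Chen and Abbeel (2017) showed that the expected soft $Q$-learning update is an entropy-regularized policy gradient plus a value-fitting term, provided actions are drawn from the Boltzmann policy. We turn this sufficient condition into a complete characterization. Every smooth exploration rule falls into exactly one of two cases. In the first, on any bounded range of $Q$-values, $Q$-learning is an actor-critic method for some convex regularizer, in every finite MDP and for every parameterization. In the second, there are a deterministic bandit and a parameterization for which the advantage part of the update cycles forever, from every initialization. With four or more actions, the first case consists precisely of the rules $\mu_a\propto 1/f_a''(\pi_a)$, where $\pi$ is greedy for a separable regularizer $\sum_a f_a(\pi_a)$. In the second case, two linear features then suffice to produce a periodic orbit.

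As applications, we show that $\epsilon$-softmax, $\epsilon$-greedy and on-policy Tsallis exploration can all cycle. If the value and advantage parts may share parameters arbitrarily, Boltzmann rules are the only ones that cannot.

## 1 Introduction

A $Q$-learning method and a policy gradient method both respond to a high return by favoring the action that produced it. Schulman, Chen and Abbeel (2017) made the resemblance exact in one case. If the return carries a Kullback–Leibler (KL) penalty and actions come from the corresponding Boltzmann policy, then the gradient of the $n$-step $Q$-learning loss is an actor-critic gradient. They suggested that this helps explain why $Q$-learning can succeed with inaccurate $Q$-values.

$Q$-learning is usually run with other exploration rules, however. Later work gives related identities for other divergences (Labbi et al., 2026), other losses (Fawkes and Hartford, 2026), and a fixed behavior policy (Cao et al., 2026). To our knowledge, it has not been determined which exploration rules admit an equivalence, or what happens under the rest. This paper answers both questions for smooth rules on a finite action set. The answer is a converse to the explanation above: if the advantage update never cycles in a bandit, then it must be a regularized policy gradient in every MDP.

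Section 2 reduces the question to a matrix equation in the bandit setting. Section 3 recalls regularized reinforcement learning. Section 4 states the main theorem and proves the equivalence, and Section 5 constructs the cycles. Section 6 applies the results to familiar rules.

## 2 Bandit Setting

Consider a bandit with $m\ge2$ actions and mean rewards $r\in\mathbb R^m$. We write $\mathbf 1$ for the all-ones vector, $\delta_a$ for the coordinate vectors, and $u\circ v$ for the entrywise product. Let $T=\mathbf 1^\perp$, let $P$ be the orthogonal projection onto $T$, and let $\operatorname{osc}(q)=\max_a q_a-\min_a q_a$. "Smooth" means $C^\infty$. The agent maintains action values $q_\theta\in\mathbb R^m$, with Jacobian $G=\partial q_\theta/\partial\theta$.

We begin with the policy-based approach. A *regularizer* is a proper, lower semicontinuous, convex function $\Omega$ on the probability simplex. Define

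$$V(q)=\max_\pi\{\langle\pi,q\rangle-\Omega(\pi)\}.$$

The maximizers are the subgradients of $V$ at $q$. Call $q$ *regular* if $V$ is $C^2$ near $q$. At such a point the maximizer is the unique *greedy policy* $\pi(q)=\nabla V(q)$. The Hessian $H=\nabla^2V$ satisfies $H\mathbf 1=0$, since $V(q+c\mathbf 1)=V(q)+c$.

The regularized return of the greedy policy is

$$\eta(\theta)=\langle\pi(q_\theta),r\rangle-\Omega(\pi(q_\theta))=V(q_\theta)+\langle\pi(q_\theta),r-q_\theta\rangle .$$

Differentiating the last expression gives the policy gradient

$$\nabla_\theta\eta=G^\top H(q_\theta)(r-q_\theta).\tag{1}$$

For the value-based approach, an *exploration rule* is a smooth map $\mu$ from $\mathbb R^m$ to strictly positive probability vectors, with $\mu(q+c\mathbf 1)=\mu(q)$. The agent draws $a\sim\mu(q_\theta)$ and takes a gradient step on the squared error of $q_\theta(a)$. Put

$$C(q)=\operatorname{diag}\mu(q)-\mu(q)\mu(q)^\top.$$

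This matrix annihilates $\mathbf 1$ and is positive definite on $T$. The expected update is

$$U=G^\top\operatorname{diag}(\mu)(r-q_\theta)=\underbrace{G^\top C(q_\theta)(r-q_\theta)}_{\text{advantage update }U^A}+\underbrace{G^\top\mu\,\langle\mu,r-q_\theta\rangle}_{\text{value update}} .\tag{2}$$

The second term fits the scalar $\langle\mu,q_\theta\rangle$ to the mean reward. The first is the entire update of $\theta$ in a dueling model $b\mathbf 1+q_\theta$ whose offset $b$ is at its least-squares value.

This split is forced. Suppose that, for all $G$ and $r$, the update $U$ is a positive multiple of (1) plus a term driven by one scalar error. In other words, suppose $\operatorname{diag}\mu=H/Z+uv^\top$ with $Z>0$. Then $uv^\top$ is symmetric and maps $\mathbf 1$ to $\mu$, so it equals $\mu\mu^\top$. An actor-critic equivalence therefore amounts to

$$H(q)=Z(q)\,C(q),\qquad Z(q)>0.\tag{3}$$

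When (3) holds, we say that $\mu$ and $\Omega$ are *matched* at $q$.

One family of solutions follows from a known calculation (see Labbi et al., 2026). Call $\Omega$ *separable* if $\Omega(\pi)=\sum_af_a(\pi_a)$, where each $f_a$ is $C^2$ on $(0,\infty)$ with $f_a''>0$. Where the greedy policy has full support, it is determined by

$$q_a=\lambda+f_a'(\pi_a),\qquad \textstyle\sum_a\pi_a=1.\tag{4}$$

Let $w_a=1/f_a''(\pi_a)$ and $Z=\sum_aw_a$. The implicit function theorem gives $d\pi_a=w_a(dq_a-d\lambda)$ and $d\lambda=\langle w,dq\rangle/Z$. Hence

$$H=\operatorname{diag}w-ww^\top/Z,\tag{5}$$

and (3) holds with $\mu=w/Z$. For $\Omega=\tau\,\mathrm{KL}(\cdot\,\|\,\bar\pi)$, this gives $\mu=\pi$ and $Z=1/\tau$.

## 3 Regularized Reinforcement Learning

The material in this section is standard; see Geist et al. (2019). We work in a finite MDP with $m$ actions, discount $\gamma\in[0,1)$, and a fixed initial distribution.

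### 3.1 Value Functions

Write $\pi(s)$ for the action distribution at state $s$. Define

$$V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r_t-\Omega(\pi(s_t))\big)\,\Big|\,s_0=s\Big],\qquad Q_\pi(s,a)=\mathbb E\big[r_0+\gamma V_\pi(s_1)\mid s_0=s,a_0=a\big].$$

Let $J(\pi)=\mathbb E\,V_\pi(s_0)$ and $d_\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$. A parameterized function $Q_\theta$ determines the greedy policy $\pi_\theta(s)=\pi(Q_\theta(s,\cdot))$ and the value estimate $V_\theta(s)=V(Q_\theta(s,\cdot))$.

### 3.2 Q-Learning

At state $s$, the learner draws $a\sim\mu(Q_\theta(s,\cdot))$ and descends $\frac12(Q_\theta(s,a)-Y)^2$, holding the target $Y$ fixed. With a target network $\underline Q$, the $n$-step target is

$$Y=r_0+\sum_{t=1}^{n-1}\gamma^t\big(r_t-\Omega(\pi_\theta(s_t))\big)+\gamma^nV\big(\underline Q(s_n,\cdot)\big),$$

where actions after the first follow $\pi_\theta$. We use only the vector of means $y_a=\mathbb E[Y\mid s,a]$, so any integrable target is allowed.

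### 3.3 Policy Gradients

With $y$ held fixed, the policy gradient at $s$ is

$$
\begin{aligned}
g_\theta(s,y)&=\nabla_\theta\big[\langle\pi_\theta(s),y\rangle-\Omega(\pi_\theta(s))\big]\\
&=\mathbb E_{a\sim\pi_\theta}\big[\nabla_\theta\log\pi_\theta(a\mid s)\,(y_a-V_\theta(s))\big]-\nabla_\theta\Omega(\pi_\theta(s)).
\end{aligned}
$$

For $n$-step targets, this is the usual actor update. Suppose every $Q_\theta(s,\cdot)$ is regular. Differentiating $V_\pi(s)=\langle\pi(s),Q_\pi(s,\cdot)\rangle-\Omega(\pi(s))$ and unrolling gives

$$\nabla_\theta J(\pi_\theta)=\sum_sd_{\pi_\theta}(s)\,g_\theta\big(s,Q_{\pi_\theta}(s,\cdot)\big).\tag{6}$$

## 4 When the Q-Learning Gradient Equals a Policy Gradient

**Theorem 1.** *For an exploration rule $\mu$ on $m\ge2$ actions, the following are equivalent.*

**(a)** *There are smooth functions $Z>0$ and $W$ on $T$ such that $\nabla^2W=ZC$ on $T$.*

**(b)** *For every $R>0$ there are a regularizer $\Omega$, regular on $\{\operatorname{osc}(q)<R\}$, and a positive function $Z$ with the following property. In every finite MDP, for every differentiable parameterization and every target, whenever $q=Q_\theta(s,\cdot)$ has $\operatorname{osc}(q)<R$,*

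$$-\mathbb E_{a\sim\mu}\Big[\nabla_\theta\tfrac12\big(Q_\theta(s,a)-Y\big)^2\Big]=\underbrace{\frac{g_\theta(s,y)}{Z(q)}}_{\text{policy gradient}}-\underbrace{\nabla_\theta\tfrac12\big\langle\mu,\,Q_\theta(s,\cdot)-y\big\rangle^2}_{\text{value error gradient}}.\tag{7}$$

*Here $\mu=\mu(q)$, $Y$ and $y$ are held fixed during differentiation.*

**(c)** *In every bandit, on every smooth periodic one-parameter family $(q_\theta)_{\theta\in\mathbb R}$, the advantage update $U^A$ vanishes at some $\theta$.*

*If $m\ge4$, they are also equivalent to each of the following.*

**(d)** *In every bandit, for every model $q_\theta=q_0+\theta_1\phi_1+\theta_2\phi_2$, the equation $\dot\theta=U^A(\theta)$ has no nonconstant periodic solution.*

**(e)** *Statement (b) holds with a separable regularizer, and $\mu_a(q)\propto1/f_a''(\pi_a(q))$ whenever $\operatorname{osc}(q)<R$.*

For the Boltzmann rule with its KL penalty, we have $\mu=\pi_\theta(s)$ and $Z=1/\tau$. The value error gradient is then $\nabla_\theta V_\theta\cdot(V_\theta+\tau\mathrm{KL}-\langle\pi_\theta,y\rangle)$, and (7) is the identity of Schulman et al.

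In general, take Monte Carlo targets and weight the states by $d_{\pi_\theta}Z$. By (6), the advantage updates then add up to exactly $\nabla_\theta J$.

This section proves (a) ⇒ (b) ⇒ (c), (d) and, for $m\ge4$, (a) ⇒ (e). The implication (e) ⇒ (b) is immediate. Section 5 shows that if (a) fails, then (c) fails, and so does (d) when $m\ge4$.

### 4.1 Constructing the Regularizer

Assume (a), and let $K=\{q:\operatorname{osc}(q)\le R\}$. Since $PK$ is compact, there is $\kappa>0$ such that

$$\tilde\pi(q)=\mathbf 1/m+\kappa\nabla W(Pq)$$

has positive entries on $K$. Its entries sum to one because $\nabla W\in T$.

The function $\tilde V(q)=\langle\mathbf 1/m,q\rangle+\kappa W(Pq)$ is convex and has gradient $\tilde\pi$. Let $\Omega$ be the restriction of its convex conjugate $\tilde V^*$ to the simplex. By Fenchel's equality, $\tilde\pi(q)$ maximizes $\langle\pi,q\rangle-\tilde V^*(\pi)$ over $\mathbb R^m$, with value $\tilde V(q)$. For $q\in K$, this maximizer lies in the simplex. Thus $V=\tilde V$ on $K$, and $H=\kappa ZC$ in its interior.

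After absorbing $\kappa$ into $Z$, let $G$ be the Jacobian of $q=Q_\theta(s,\cdot)$. The left side of (7) is

$$
\begin{aligned}
&G^\top\operatorname{diag}(\mu)(y-q)\\
&\qquad\text{split as in (2):}\\
&=G^\top C(y-q)+G^\top\mu\,\langle\mu,y-q\rangle\\
&\qquad\text{substitute }C=H/Z:\\
&=Z^{-1}G^\top H(y-q)-\nabla_\theta\tfrac12\langle\mu,q-y\rangle^2\\
&\qquad\text{apply (1) with }y\text{ in place of }r:\\
&=Z^{-1}g_\theta(s,y)-\nabla_\theta\tfrac12\langle\mu,q-y\rangle^2 .
\end{aligned}
$$

This proves (b).

Now assume (b). A periodic family or periodic solution is bounded, so for large $R$ we have $U^A=\nabla_\theta\eta/Z$ along it. On a periodic one-parameter family, $\eta$ attains a maximum, which gives (c). Along a periodic solution, $\dot\eta=Z|\dot\theta|^2$, so $\theta$ must be constant. This gives (d).

### 4.2 The Regularizer Must Be Separable

Assume (a) and $m\ge4$. The gradient of a finite, differentiable, strictly convex function is a bijection onto the interior of the domain of its conjugate, and its inverse is the gradient of the conjugate (Rockafellar, 1970, Theorem 26.5). Hence $p=\nabla W(q)$ is a diffeomorphism from $T$ onto an open convex set $D\subset T$. On $D$ we have $\nabla^2W^*=(ZC)^{-1}$, the inverse being taken on $T$.

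Put $h_a=1/(Z\mu_a)$, viewed as a function of $p$. For $u\in T$, direct multiplication gives $ZC(h\circ u)=u$. Therefore

$$\nabla^2W^*(u,v)=\sum_ah_a(p)\,u_av_a\qquad(u,v\in T).$$

Write $\partial_{ab}$ for the derivative in the direction $\delta_a-\delta_b$. For distinct actions $a,b,c,d$, the formula gives $\partial_{ab}\partial_{ac}W^*=h_a$ and $\partial_{ab}\partial_{cd}W^*=0$. Since derivatives commute,

$$\partial_{cd}h_a=\partial_{ac}\big(\partial_{ab}\partial_{cd}W^*\big)=0.$$

A fourth action $b$ is always available, so this holds for all distinct $c,d\ne a$. These directions span $\{v\in T:v_a=0\}$, and the slices of $D$ with $p_a$ fixed are convex. Hence $h_a$ is a smooth positive function of $p_a$ alone.

Choose $F_a$ with $F_a''=h_a$. Then $W^*-\sum_aF_a(p_a)$ has zero Hessian, so it is affine and can be absorbed into the $F_a$. The relation $\nabla W^*(p)=Pq$ now says that $q_a-F_a'(p_a)$ does not depend on $a$.

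On the compact interval $\tilde\pi_a(K)$, define

$$f_a(x)=\kappa F_a\big((x-1/m)/\kappa\big).$$

Extend $f_a$ to a $C^2$ function by keeping $f_a''$ constant on each side of that interval. For $q\in K$, the policy $\tilde\pi(q)$ satisfies (4), so it is greedy for $\sum_af_a$. Moreover, $1/f_a''(\tilde\pi_a)=\kappa Z\mu_a$. Equation (5) now gives (3), and the calculation in Section 4.1 gives (7). This proves (e).

## 5 Q-Learning Cycles Under Every Other Rule

We treat the advantage update and the full update together. Let $(X,M)$ be either $(T,C)$ or $(\mathbb R^m,\operatorname{diag}\mu)$, and let $k=\dim X$. In both cases $M(q)$ is a symmetric positive definite operator on $X$. We use three terms.

- $M$ is *integrable* if $ZM=\nabla^2W$ for some smooth functions $Z>0$ and $W$ on $X$.
- A *loop* is a smooth periodic curve $q_\theta$ in $X$ such that, for some $r$, $\langle q_\theta',M(q_\theta)(r-q_\theta)\rangle>0$ for all $\theta$.
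- A *linear cycle* is a nonconstant periodic solution, for some $r,q_0,\phi_1,\phi_2\in X$, of

$$\dot\theta_i=\langle\phi_i,M(q_\theta)(r-q_\theta)\rangle,\qquad q_\theta=q_0+\theta_1\phi_1+\theta_2\phi_2.\tag{8}$$

**Proposition 2.** *If $M$ is not integrable, it has a loop. If in addition $k\ge3$, it has a linear cycle.*

For $(T,C)$, where $k=m-1$, this completes the proof of Theorem 1.

Every $M$ is integrable when $k=1$. A linear cycle yields a loop, because the curve $q(t)=q_{\theta(t)}$ satisfies $\langle\dot q,M(q)(r-q)\rangle=|\dot\theta|^2>0$. It therefore suffices to find a linear cycle when $k\ge3$ and a loop when $k=2$.

### 5.1 A Symmetry Test

Write $D_v$ for the directional derivative in $q$. For $q\in X$ and nonzero $e\in X$, define a hyperplane and a bilinear form on it:

$$N=\{u\in X:\langle u,M(q)e\rangle=0\},\qquad B_{q,e}(u,v)=\langle u,(D_vM)(q)\,e\rangle\quad(u,v\in N).$$

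The one-form $\alpha_e=\langle M(q)e,dq\rangle$ has kernel $N$, and $d\alpha_e(v,u)=B_{q,e}(u,v)-B_{q,e}(v,u)$ there. Thus $B_{q,e}$ is symmetric exactly when $\alpha_e\wedge d\alpha_e=0$ at $q$.

**Lemma 3.** *If $k\ge3$ and every $B_{q,e}$ is symmetric, then $M$ is integrable.*

*Proof.* In orthonormal coordinates, the forms $\alpha_i=\sum_jM_{ij}\,dq_j$ are a basis at each point. Since $\alpha_i\wedge d\alpha_i=0$, there are smooth coefficients with

$$d\alpha_i=\sum_{l\ne i}c_{il}\,\alpha_l\wedge\alpha_i .$$

Applying the hypothesis to $\alpha_i+\alpha_j$, for $i\ne j$, gives

$$0=\alpha_i\wedge d\alpha_j+\alpha_j\wedge d\alpha_i=\sum_{l\ne i,j}(c_{jl}-c_{il})\,\alpha_i\wedge\alpha_l\wedge\alpha_j .$$

So $c_{il}$ takes a common value $c_l$ for all $i\neq l$. With $\beta=\sum_lc_l\alpha_l$, we obtain

$$d\alpha_i=\beta\wedge\alpha_i\quad\text{for all }i.\tag{9}$$

Differentiating (9) gives $d\beta\wedge\alpha_i=0$ for every $i$. Choosing $i\notin\{j,l\}$ shows that the coefficient of $\alpha_j\wedge\alpha_l$ in $d\beta$ vanishes. Hence $d\beta=0$.

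By the Poincaré lemma, $\beta=-d\log Z$ for some smooth $Z>0$. Equation (9) then gives $d(Z\alpha_i)=0$, so $Z\alpha_i=dp_i$ for some functions $p_i$. The map $p$ has the symmetric Jacobian $ZM$, and is therefore a gradient $\nabla W$. ∎

### 5.2 From Asymmetry to a Periodic Orbit

We first use the structure of $M$ to show that an asymmetric form can be chosen with a nonzero symmetric part.

**Lemma 4.** *Let $k\ge3$. If $B_{q_0,e}$ is not symmetric for some $e$, then for some $e$ it is neither symmetric nor antisymmetric.*

*Proof.* All quantities are evaluated at $q_0$. The hypothesis implies $D\mu\ne0$. We claim that $(D_uM)u$ is not a multiple of $Mu$ for some $u$. Suppose instead that $(D_uM)u=c(u)Mu$ for all $u$, and write $\ell=D_u\mu$. The entries of $\ell$ sum to zero.

If $M=\operatorname{diag}\mu$, then $\ell_au_a=c(u)\mu_au_a$. When $u$ has no zero entry, this gives $\ell=c(u)\mu$, and summing the entries gives $\ell=0$. Such $u$ are dense, so $D\mu=0$, a contradiction.

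If $M=C$, adding a multiple of $\mathbf 1$ to $u$ changes neither side, so we may let $u$ range over $\mu^\perp$. The supposition becomes

$$\ell_au_a-\mu_a\langle\ell,u\rangle=c(u)\mu_au_a\quad\text{for all }a .$$

The quadratic form $u\mapsto\langle D_u\mu,u\rangle$ therefore vanishes on the $m$ distinct hyperplanes $\{u_a=0\}$ of $\mu^\perp$. A nonzero quadratic form has at most two linear factors, and $m\geq4$, so this form is zero. The previous argument now gives $D_u\mu=0$ on $\mu^\perp$. Since also $D_{\mathbf 1}\mu=0$, we again reach a contradiction. This proves the claim.

By the claim, there are $u,e$ with $\langle Mu,e\rangle=0$ and $\langle(D_uM)u,e\rangle\ne0$. That is, $u\in N$ and $B_{q_0,e}(u,u)\ne0$. Because $N$ varies continuously with $e\ne0$, the form fails to be antisymmetric on a nonempty open set of $e$.

It fails to be symmetric on a dense set of $e$, since $e\mapsto\alpha_e\wedge d\alpha_e$ is a nonzero polynomial map. The two sets intersect. ∎

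We use the Hopf bifurcation theorem in the following form (see Crandall and Rabinowitz, 1977). Suppose a smooth family of planar vector fields, indexed by $t$, has an equilibrium at the origin. Suppose that at $t_0$ its Jacobian has positive determinant and zero trace, and that the trace has nonzero derivative in $t$. Then there are nonconstant periodic orbits for parameter values arbitrarily close, or equal, to $t_0$.

**Lemma 5.** *If $B=B_{q_0,e}$ is neither symmetric nor antisymmetric, then $M$ has a linear cycle.*

*Proof.* Each of the conditions $B(u,u)\ne0$ and $B(u,\cdot)\ne B(\cdot,u)$ holds on a dense open subset of $N$. Choose $u$ satisfying both, and then $v\in N$ with $B(u,v)\ne B(v,u)$.

In the plane spanned by $u$ and $v$, choose a basis $u_1,u_2$ that is orthonormal for $M(q_0)$ and diagonalizes the symmetric part of $B$. After ordering the basis,

$$\big(B(u_i,u_j)\big)_{ij}=\begin{pmatrix}s_1&\sigma\\-\sigma&s_2\end{pmatrix},\qquad \sigma\ne0,\quad s_1\neq0,\quad|s_2|\le|s_1|.$$

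Replacing $e$ by $e/s_1$ leaves $N$ unchanged, so we may assume $s_1=1$ and $|s_2|\le1$.

For $0<h<1$, take $\phi_1=u_1$, $\phi_2=\sqrt h\,u_2$, and rewards $r=q_0+te$. Since $\phi_i\in N$, the origin is an equilibrium of (8) for every $t$. The Jacobian there has entries $tB(\phi_i,\phi_j)-\langle\phi_i,M(q_0)\phi_j\rangle$, so it equals

$$\begin{pmatrix}t-1&t\sigma\sqrt h\\-t\sigma\sqrt h&h(ts_2-1)\end{pmatrix}.$$

Its trace vanishes at $t_h=(1+h)/(1+hs_2)$, with derivative $1+hs_2>0$. Its determinant at $t_h$ is

$$h\big[(t_h-1)(t_hs_2-1)+t_h^2\sigma^2\big].$$

As $h\to0$, we have $t_h\to1$, and the bracket tends to $\sigma^2>0$. The Hopf theorem therefore applies for small $h$. ∎

Lemmas 3–5 prove Proposition 2 for $k\ge3$.

### 5.3 The Two-Dimensional Case

When $k=2$ the symmetry test is vacuous, and we construct a loop directly. Every two-form is a multiple of $\alpha_1\wedge\alpha_2$, so (9) holds for a unique smooth $\beta$. If $d\beta=0$ everywhere, the last paragraph of the proof of Lemma 3 shows that $M$ is integrable. We may therefore choose the reward vector $r$ at a point where $d\beta\ne0$.

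Let $\omega=\langle M(q)(r-q),dq\rangle=\sum_i(r_i-q_i)\alpha_i$. The symmetry of $M$ gives $\sum_idq_i\wedge\alpha_i=0$, so $d\omega=\beta\wedge\omega$.

Use affine coordinates $z=(x,y)$ centered at $r$ and orthonormal for $M(r)$. There is a polynomial $\psi$ of degree at most two, with $\psi(0)=0$, such that

$$\beta+d\psi=c\,(x\,dy-y\,dx)+O(|z|^2),\qquad c\ne0.$$

The form $\tilde\omega=\exp(\psi)\,\omega$ satisfies $d\tilde\omega=(\beta+d\psi)\wedge\tilde\omega$. Consequently,

$$\tilde\omega=-x\,dx-y\,dy+O(|z|^2),\qquad d\tilde\omega=A(z)\,dx\wedge dy,\qquad A(z)=c|z|^2+O(|z|^3).$$

Set $F(z)=\int_0^1\tilde\omega_{tz}(z)\,dt=-\frac12|z|^2+O(|z|^3)$. The homotopy formula from the Poincaré lemma gives

$$\tilde\omega=dF+\Big(\int_0^1tA(tz)\,dt\Big)(x\,dy-y\,dx).$$

Near the origin, $F$ has negative radial derivative at every $z\neq0$. Each small negative level therefore gives a smooth closed curve $\rho(\theta)(\cos\theta,\sin\theta)$ around the origin. On its tangent vector, $dF$ vanishes and $\tilde\omega$ takes the value

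$$\tfrac c4\rho^4+O(\rho^5).$$

This has constant sign on a sufficiently small curve. One of its two orientations is a loop, which completes the proofs of Proposition 2 and Theorem 1. ∎

### 5.4 Sampled Updates and a Learned Offset

The cycling persists under sampling. Take a loop for $(T,C)$, so that $U^A\ge v_0>0$ along it, and make the rewards deterministic. Draw $a\sim\mu(q_{\theta_j})$ and update

$$\theta_{j+1}=\theta_j+\zeta_j\big(q'_{\theta_j}(a)-\langle\mu,q'_{\theta_j}\rangle\big)\big(r_a-q_{\theta_j}(a)\big),$$

with positive steps satisfying $\sum_j\zeta_j=\infty$ and $\sum_j\zeta_j^2<\infty$.

The factor multiplying $\zeta_j$ is bounded and has conditional mean $U^A(\theta_j)$. The accumulated noise is an $L^2$-bounded martingale, so $\theta_j\to\infty$ almost surely, from every initialization. The increments tend to zero, so every point of the loop is a limit point of $q_{\theta_j}$.

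The behavior policy does not converge either. If $\mu$ were constant on the loop, $U^A$ would be the derivative of the periodic function $-\frac12\langle r-q_\theta,C(r-q_\theta)\rangle$, and would vanish somewhere.

The cycling also persists when the offset is learned gradually. Apply the full expected update to $b\mathbf 1+q_\theta$ in continuous time, with learning rate $1$ for $b$ and $\zeta$ for $\theta$. In terms of $z=b-\langle\mu,r-q_\theta\rangle$,

$$\dot\theta=\zeta\big(U^A-z\langle\mu,q'_\theta\rangle\big),\qquad\dot z=-z+O(\zeta)(1+|z|).$$

For small $\zeta$, every solution eventually has $|z|=O(\zeta)$, and hence $\dot\theta\ge\zeta v_0/2$.

## 6 Applications

We use the results above to answer two questions.

1. On which side of Theorem 1 do familiar exploration rules fall? (Sections 6.1 and 6.2)
2. What distinguishes the Boltzmann rule from the other matched rules? (Section 6.3)

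### 6.1 Matched vs. Unmatched Rules

Equation (5) gives the following matched pairs.

| Regularizer | $f_a''(x)$ | Matched rule |
|---|---|---|
| $\tau\,\mathrm{KL}(\pi\Vert\bar\pi)$ | $\tau/x$ | $\mu=\pi$ |
| Tsallis, index $\nu<1$ | $\tau x^{\nu-2}$ | $\mu_a\propto\pi_a^{2-\nu}$ |
| $\frac\tau2\chi^2(\pi\Vert\bar\pi)$ | $\tau/\bar\pi_a$ | $\mu=\bar\pi$, for $\operatorname{osc}(q)<\tau$ |

In the last row the greedy policy is affine in $q$, so it stays in the simplex only on a bounded range. This is the reason for the bound $R$ in Theorem 1.

**Corollary 6.** *Let $m\ge4$. Each of the following rules violates all of (a)–(e):*

- *the rule $\mu=(1-\epsilon)\operatorname{softmax}(q/\tau)+\epsilon\mathbf 1/m$, for every $0<\epsilon<1$ and $\tau>0$;*
- *the Tsallis greedy policy $\mu=\pi$, for every index $\nu<1$.*

*Proof.* In both cases $D\mu=\operatorname{diag}w-ww^\top/\langle w,\mathbf 1\rangle$. The weights are $w=(1-\epsilon)\operatorname{softmax}(q/\tau)/\tau$ in the first case and $w_a=\pi_a^{2-\nu}/\tau$ in the second. At a point $q_0$ with distinct entries, the ratios $\rho_a=w_a/\mu_a$ are distinct.

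Represent vectors modulo $\mathbf 1$ by elements of $\mu^\perp$. Then $N=\{u:\langle\mu,u\rangle=\langle\mu\circ e,u\rangle=0\}$, and

$$B(u,v)=\langle u\circ e,D_v\mu\rangle=\sum_aw_ae_au_av_a-\frac{\langle w\circ e,u\rangle\langle w,v\rangle}{\langle w,\mathbf 1\rangle}.$$

Take $e_a=\rho_a^2-\sum_b\mu_b\rho_b^2$. After entrywise division by $\mu$, the vectors $\mu,\ w,\ \mu\circ e,\ w\circ e$ are polynomials in $\rho$ of degrees $0,1,2,3$. They are therefore linearly independent.

We can thus choose $u,v\in N$ with $\langle w\circ e,u\rangle=\langle w,v\rangle=1$ and $\langle w,u\rangle=0$. Then $B(u,v)-B(v,u)=-1/\langle w,\mathbf 1\rangle\ne0$. Lemmas 4 and 5 give a linear cycle, so (d) fails. ∎

Adding any amount $0<\epsilon<1$ of uniform exploration to soft $Q$-learning therefore destroys the equivalence, and no change of regularizer restores it.

### 6.2 $\epsilon$-Greedy Exploration

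The $\epsilon$-greedy rule is discontinuous, so we construct its loop directly. Let $m\ge4$ and $0<\epsilon<1$, and break ties deterministically. Take $q,r\in T$ and put $e=r-q$. Where action $i$ is greedy, $U^A=-\nabla_\theta L_i(q_\theta)$, with

$$L_i(q)=\frac{\epsilon}{2m}|e|^2+\frac{\epsilon(1-\epsilon)}2e_i^2 .$$

Choose a point where exactly actions 1 and 2 tie for the maximum. Choose $r$ so that $e_1\ne e_2$ and $e_3\ne e_4$ there. The vectors $e,P\delta_1,P\delta_2$ are then independent. Expressed in these vectors, the gradients of $L_1$, $L_2$ and $q_1-q_2$ have determinant $\epsilon^2(1-\epsilon)(e_1-e_2)/m\neq0$. These three functions are therefore part of a local coordinate system.

In these coordinates, fix a small $h>0$ and start nearby with $q_1-q_2=-h$. Follow the closed polygon with successive edges

$$h(-1,-1,2),\qquad h(-1,3,0),\qquad h(-1,-1,-2),\qquad h(3,-1,0).$$

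Along it, $L_1$ strictly decreases wherever $q_1\ge q_2$, and $L_2$ strictly decreases wherever $q_2\ge q_1$. The corners are away from the tie, so mollifying the polygon slightly preserves both properties.

The result is a smooth loop with $U^A\ge v_0>0$, and the sampled updates of Section 5.4 circle it forever. The proof of (b) ⇒ (c) did not use smoothness of $\mu$, so $\epsilon$-greedy also violates (b).

### 6.3 Two Characterizations of Boltzmann Exploration

Theorem 1 rules out cycles of the advantage update under a matched rule. When parameters are shared, the value update also moves the policy. Only one family of rules withstands this.

**Theorem 7.** *Let $\mu$ be an exploration rule on $m\ge2$ actions. The full update $U$ has a zero on every smooth periodic one-parameter family, in every bandit, if and only if*

$$\mu_a(q)\propto\bar\pi_a\exp(cq_a)$$

*for some positive $\bar\pi$ and some $c\in\mathbb R$. If $m\ge3$, every other rule has a linear cycle.*

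*Proof.* Take $M=\operatorname{diag}\mu$. If $ZM=\nabla^2W$, then

$$ZU=\nabla_\theta\big[W(q_\theta)+\langle\nabla W(q_\theta),r-q_\theta\rangle\big],$$

so $U$ vanishes somewhere on each periodic family. By Proposition 2, it remains only to identify the integrable $M$.

A Hessian is everywhere diagonal exactly when $W=\sum_aW_a(q_a)$. Integrability therefore means that $\mu_a\propto h_a(q_a)$ for smooth positive functions $h_a$. Since $\mu_a/\mu_b$ is unchanged by adding a constant to $q$, we have $(\log h_a)'(x)=(\log h_b)'(y)$ for all $x,y$ and all $a\ne b$. These derivatives thus equal one constant $c$. ∎

The KL penalty is also the only one whose equivalence is on-policy.

**Proposition 8.** *Let $m\ge3$. Suppose the greedy policy of $\Omega$ is an exploration rule and is matched with $\Omega$ everywhere. Then $\Omega=\tau\,\mathrm{KL}(\cdot\,\|\,\bar\pi)$ up to an additive constant, for some $\tau>0$ and some positive $\bar\pi$.*

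*Proof.* With $\mu=\pi$, equation (3) shows that $Z$ is smooth and that $d\log(\pi_a/\pi_b)=Z\,d(q_a-q_b)$. Differentiating gives $dZ\wedge d(q_a-q_b)=0$ for all $a,b$. Two of the forms $d(q_a-q_b)$ are independent, so $Z$ is a constant $1/\tau$. Hence $V(q)=\tau\log\sum_a\bar\pi_a\exp(q_a/\tau)$ up to a constant, and taking conjugates gives the claim. ∎

## 7 Related Work

The closest earlier results fall into five groups.

- **Entropy-regularized equivalences.** O'Donoghue et al. (2017) relate policy gradients to value fitting in a dueling model with a centered advantage. Nachum et al. (2017) connect the two through path consistency. Schulman et al. (2017) prove the Boltzmann case of (7), and our split (2) generalizes theirs. Their calculation also allows continuous actions, which our classification does not cover.

- **Other regularizers.** Geist et al. (2019) develop the convex-conjugate framework used here. Labbi et al. (2026) express the tabular $f$-regularized policy gradient through the matrix (5), and Wu et al. (2026) use a closely related sampling distribution for learning from preferences. The sufficiency of these weights for $f$-divergences is thus essentially known. Theorem 1 adds that, for $m\ge4$, separable regularizers account for every matched rule, and that every other rule can cycle.

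- **Other losses and fixed data.** Malkin et al. (2023) identify the on-policy trajectory balance gradient with a KL gradient. Fawkes and Hartford (2026) extend this to a correspondence between losses and $f$-divergences. For a fixed behavior policy, Cao et al. (2026) identify a centered update with the gradient of a variance, building on Tang et al. (2025). They also give necessary conditions for the optimal policy to be stationary. We fix the squared loss and classify the dependence of the behavior policy on the current $Q$-values.

- **Oscillation.** Gordon (1996), Young and Sutton (2020), and Gopalan and Thoppe (2022) study oscillation under greedy or $\epsilon$-greedy action selection. Zhang et al. (2023) observe chattering under $\epsilon$-softmax. Defeating an algorithm with a specially shaped one-parameter model goes back to the spiral example of Tsitsiklis and Van Roy (1997). Our construction applies to every smooth unmatched rule and needs no bootstrapping.

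- **Integrability and cycles.** The idea that an absence of cycles forces integrability comes from Ville's work in consumer theory; see Hurwicz and Richter (1979). The test in Section 5.1 is the Frobenius condition, and Lemma 3 is an integrating-factor argument of a classical kind. Imposing the condition for every reward vector yields one common integrating factor, which is what makes the objective a regularized return.

## 8 Conclusion

We have characterized the smooth exploration rules under which squared-error $Q$-learning is a regularized actor-critic method. They are exactly the rules whose advantage update cannot cycle in a bandit. With at least four actions, they all come from separable regularizers, and every other rule has a periodic orbit with two features. The counterexamples use function classes chosen for the given rule, so they do not tell us how often cycling occurs in practice. They do show that any guarantee against cycling that holds for all parameterizations requires the equivalence with policy gradients.
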